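\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1.1in,vmargin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{sectsty}
\allsectionsfont{\scshape\selectfont}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\nor}[1]{\left\|{#1}\right\|}
\DeclareMathOperator{\range}{range}

\title{\LARGE\bfseries\scshape An Elementary Proof of Consistency for the Kernel Controllability Energy of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

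\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bouvrie and Hamzi on the consistency of their kernel estimator of the controllability energy. The sample error and the approximation error are each written as a difference of two squares, and the only random quantity left to control is an average of bounded independent vectors. No spectral decomposition is used, and the empirical gramian is never compared with its limit in norm. The argument yields a smaller finite sample bound, and it establishes almost sure convergence for every sequence of regularization parameters allowed by the original statement.
\end{abstract}

\section{Introduction}
The controllability energy of a control system measures the input effort needed to reach a given state. For a stable, controllable linear system it is a quadratic form in the inverse of the controllability gramian, while for a nonlinear system it solves a Hamilton-Jacobi equation. Bouvrie and Hamzi~\cite{BH} proposed to apply the linear formula to data mapped into a reproducing kernel Hilbert space (RKHS). Their main result (\cite{BH}, Theorem 4.2) concerns the resulting estimator, formed from $m$ samples with a regularization parameter $\lambda$. It bounds the sample error, shows that the approximation error vanishes with $\lambda$, and asserts almost sure convergence when $\lambda_m\to0$ more slowly than $m^{-1/2}\log^{1/2}m$.

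The proof in~\cite{BH}, which is the only one we know of, is modeled on the analysis of support estimation in~\cite{DRT}. It combines a perturbation formula for the operator function $A\mapsto(A+\lambda I)^{-2}A$, a Hilbert-Schmidt concentration bound quoted from~\cite{RBD}, and an eigenfunction expansion. Its bound on the sample error has order $\lambda^{-4}m^{-1/2}$. This diverges for admissible sequences such as $\lambda_m=m^{-1/4}$, and the last part of the theorem is checked in~\cite{BH} only for $\lambda_m=\log^{-1/2}m$.

In this paper we replace these three ingredients by a study of the single vector $u$ that solves the regularized linear equation. Completing a square shows that the energy is a Lipschitz function of $u$, with a constant independent of $\lambda$. It then suffices to test the empirical gramian on $u$, which requires only Hoeffding's inequality for vectors, and we include a proof of that inequality. The one estimate obtained in this way gives both the finite sample bound and almost sure convergence over the full range of parameters.

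\section{Gramians and Energy Functions in RKHS: Background}
This section fixes the setting, which is that of~\cite{BH}, Sections 4.1 and 4.2.

\subsection{Empirical Gramians}
Let $\cH$ be a real RKHS on $\cX$ with kernel $K$, and write $K_x=K(x,\cdot)$, so that $h(x)=\scal{h}{K_x}$ for $h\in\cH$.

\begin{assumption}\label{ass}
The set $\cX\subset\RR^n$ is compact and $K$ is continuous, with $\kappa^2=\sup_{x\in\cX}K(x,x)$. The samples $x_1,x_2,\ldots$ are independent draws from a probability measure $\mu_\infty$ on $\cX$.
\end{assumption}

In particular $\cH$ is separable and $\nor{K_x}\le\kappa$. In~\cite{BH}, $\mu_\infty$ is the invariant measure of a noise-driven system, $K$ is locally Lipschitz and $\cH$ is completely regular; our proof does not need these further properties. The controllability gramian and its empirical counterpart are given by
\[
W_ch=\int_\cX h(y)K_y\,d\mu_\infty(y),\qquad W_{c,m}h=\frac1m\sum_{i=1}^m h(x_i)K_{x_i}.
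\]
Both operators are self-adjoint and positive semidefinite, with norm at most $\kappa^2$. Hence for $\lambda>0$ the inverses of $W_c+\lambda I$ and $W_{c,m}+\lambda I$ exist and have norm at most $1/\lambda$. Since $\scal{W_ch}{h}=\int h^2d\mu_\infty$, a function in $\ker W_c$ vanishes $\mu_\infty$-almost everywhere. For each fixed $h$ we therefore have
\begin{equation}\label{eq:null}
W_ch=0\quad\Longrightarrow\quad W_{c,m}h=0\ \text{ almost surely.}
\end{equation}

\subsection{Energy Functions}
Let $W_c^\dag$ be the pseudoinverse of $W_c$. Then $P=W_c^\dag W_c$ is the orthogonal projection onto $(\ker W_c)^\perp$, and $PW_c=W_cP=W_c$. When $PK_x\in\range(W_c)$ we write $w_x=W_c^\dag PK_x$. This is the unique vector with $W_cw_x=PK_x$ and $Pw_x=w_x$. The condition imposed in~\cite{BH},
\begin{equation}\label{eq:source}
\sup_{x\in\cX}\bigl\|W_c^\dag(W_c^\dag W_c)K_x\bigr\|<\infty,
\end{equation}
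says that $w_x$ exists for every $x$ and is bounded in norm.

\begin{definition}[\cite{BH}]
For $\lambda>0$, the empirical and the regularized controllability energies are
\[
L_{c,m}^\lambda(x)=\tfrac12\scal{(W_{c,m}+\lambda I)^{-2}W_{c,m}K_x}{K_x},\qquad
L_c^\lambda(x)=\tfrac12\scal{(W_c+\lambda I)^{-2}W_cK_x}{K_x}.
\]
When $w_x$ exists, the unregularized energy is
\[
L_c(x)=\tfrac12\scal{w_x}{K_x}=\tfrac12\scal{W_cw_x}{w_x}.
\]
\end{definition}

The factor $\tfrac12$ in $L_c$ is missing from equation (35) of~\cite{BH}, but it is used in the proof given there and is needed for the statement to hold.

\section{Consistency}

\subsection{Sample and Approximation Errors}
We begin with Hoeffding's inequality in a Hilbert space. The result, and the idea of working with the hyperbolic cosine of the norm, can be found in Pinelis~\cite{Pinelis}. We prove it by Hoeffding's chord argument~\cite{Hoeffding}.

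\begin{lemma}\label{lem}
Let $\xi_1,\ldots,\xi_m$ be independent random vectors in $\cH$ with $\bbE\xi_i=0$ and $\nor{\xi_i}\le b$, and let $\delta\in(0,1]$. With probability at least $1-\delta$,
\[
\Bigl\|\frac1m\sum_{i=1}^m\xi_i\Bigr\|\le\varepsilon:=\frac{\sqrt2\,b}{\sqrt m}\log^{1/2}\frac2\delta .
\]
\end{lemma}

\begin{proof}
We may assume $b>0$. Put $t=\varepsilon/b^2$. The function $s\mapsto\cosh(t\sqrt s)$ is a power series with positive coefficients, so it is increasing and convex on $[0,\infty)$. For a fixed $h\in\cH$ of norm $r$ we have $\nor{h+\xi_i}^2\le r^2+b^2+2\scal{h}{\xi_i}$. The right-hand side lies in $[(r-b)^2,(r+b)^2]$, and its mean is the midpoint of this interval. Bounding the function by its chord gives
\[
\bbE\cosh(t\nor{h+\xi_i})\le\tfrac12\cosh(tr-tb)+\tfrac12\cosh(tr+tb)=\cosh(tr)\cosh(tb).
\]
Let $S=\sum_i\xi_i$. Conditioning on successive partial sums, we get $\bbE\cosh(t\nor S)\le\cosh^m(tb)\le e^{mt^2b^2/2}$. By Markov's inequality,
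$\bbP(\nor S>m\varepsilon)\le2e^{mt^2b^2/2-mt\varepsilon}=2e^{-m\varepsilon^2/(2b^2)}=\delta$.
\end{proof}

The next theorem contains Theorem 4.2 of~\cite{BH}. In part (i) the bound stated there is the larger one, and parts (ii) and (iii) are stated there under~\eqref{eq:source}. Two devices in the proof are borrowed. Identity~\eqref{eq:square} is the classical computation showing that the Cayley transform of a monotone operator is a contraction (see~\cite{Minty}). Step~\eqref{eq:resolvent}, which tests the empirical operator on the infinite-data solution, was used for regression by Smale and Zhou~\cite{SZ}.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and fix $x\in\cX$.
\begin{itemize}\itemsep 0pt
\item[(i)] Let $\lambda>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$,
\[
\bigl|L_{c,m}^\lambda(x)-L_c^\lambda(x)\bigr|
\le\frac{\sqrt2\,\kappa^4}{\lambda^2\sqrt m}\log^{1/2}\frac2\delta
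\le\frac{2\sqrt2\,\kappa^4(\lambda^2+\kappa^4)}{\lambda^4\sqrt m}\log^{1/2}\frac2\delta .
\]
\item[(ii)] If $w_x$ exists, as it does under~\eqref{eq:source}, then $|L_c^\lambda(x)-L_c(x)|\le\lambda\nor{w_x}^2$, which tends to $0$ with $\lambda$.
\item[(iii)] If $w_x$ exists and the numbers $\lambda_m>0$ satisfy $\lambda_m\to0$ and $\frac{\log^{1/2}m}{\lambda_m\sqrt m}\to0$, then
\[
\lim_{m\to\infty}\bigl|L_{c,m}^{\lambda_m}(x)-L_c(x)\bigr|=0\quad\text{almost surely.}
\]
\end{itemize}
\end{theorem}

\begin{proof}
Define $u$, $u_m$ and $p$ by
\begin{equation}\label{eq:u}
(W_c+\lambda I)u=K_x,\qquad (W_{c,m}+\lambda I)u_m=K_x,\qquad p=Pu.
\end{equation}
Then $2L_c^\lambda(x)=\scal{W_cu}{u}=\scal{W_cp}{p}$ and $2L_{c,m}^\lambda(x)=\scal{W_{c,m}u_m}{u_m}$. Note that $u$ and $p$ are not random.

\smallskip
\emph{Part (i).} Substitute $W_cu=K_x-\lambda u$ and complete the square:
\begin{equation}\label{eq:square}
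8\lambda L_c^\lambda(x)=\nor{K_x}^2-\nor{K_x-2\lambda u}^2 .
\end{equation}
The same identity holds for $L_{c,m}^\lambda(x)$ and $u_m$. The energies are nonnegative, so $K_x-2\lambda u$ and $K_x-2\lambda u_m$ have norm at most $\kappa$. Their squared norms thus differ by at most $2\kappa\cdot2\lambda\nor{u_m-u}$. Also, \eqref{eq:u} gives $(W_{c,m}+\lambda I)(u-u_m)=(W_{c,m}-W_c)u$. Hence
\begin{equation}\label{eq:resolvent}
\bigl|L_{c,m}^\lambda(x)-L_c^\lambda(x)\bigr|\le\frac\kappa2\nor{u_m-u}\le\frac{\kappa}{2\lambda}\nor{(W_{c,m}-W_c)u}.
\end{equation}
By~\eqref{eq:null} applied to $u-p$, we may almost surely replace $u$ by $p$ in the last term. Now $(W_{c,m}-W_c)p$ is the average of the independent vectors $p(x_i)K_{x_i}-W_cp$, which have mean zero and norm at most $2\kappa^2\nor p$. By Lemma~\ref{lem}, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\bigl|L_{c,m}^\lambda(x)-L_c^\lambda(x)\bigr|\le\frac{\sqrt2\,\kappa^3\nor p}{\lambda\sqrt m}\log^{1/2}\frac2\delta .
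\end{equation}
Since $\nor p\le\nor u\le\kappa/\lambda$, this proves (i).

\smallskip
\emph{Part (ii).} Applying $P$ to the first equation in~\eqref{eq:u} gives $W_c(w_x-p)=\lambda p$. Positivity of $W_c$ then yields $\scal{p}{w_x-p}\ge0$, and so $\nor p\le\nor{w_x}$. Therefore
\[
2\bigl|L_c(x)-L_c^\lambda(x)\bigr|=\bigl|\scal{W_c(w_x-p)}{w_x+p}\bigr|=\lambda\bigl|\scal{p}{w_x+p}\bigr|\le2\lambda\nor{w_x}^2 .
\]

\emph{Part (iii).} Use~\eqref{eq:main} with $\lambda=\lambda_m$, $\delta=m^{-2}$ and the bound $\nor p\le\nor{w_x}$, which holds for every $\lambda$. By the Borel-Cantelli lemma and (ii), almost surely, for all large $m$,
\[
\bigl|L_{c,m}^{\lambda_m}(x)-L_c(x)\bigr|\le\sqrt2\,\kappa^3\nor{w_x}\frac{\log^{1/2}(2m^2)}{\lambda_m\sqrt m}+\lambda_m\nor{w_x}^2 .
\]
Both terms tend to zero by hypothesis.
\end{proof}

We note that the quadratic form defining $2L_c^\lambda$ also appears as the square of a regularized Mahalanobis distance in~\cite{BBC,ZCG}, where almost sure consistency is shown for fixed $\lambda$.

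\subsection{Comments on the Uniform Condition}
The proof of Theorem~\ref{thm} is complete, and it used~\eqref{eq:source} only at the point $x$. We add here that the supremum in~\eqref{eq:source} is a severe restriction, because it makes the problem finite dimensional. Once this is seen, the law of large numbers applies as in the treatment of empirical Christoffel functions by Lasserre and Pauwels~\cite{LP}.

\begin{proposition}
Let Assumption~\ref{ass} and~\eqref{eq:source} hold, and put $M=\sup_x\nor{w_x}$. Then $W_c$ has rank at most $\kappa^2M^2$. Moreover, for every positive sequence $\lambda_m\to0$,
\[
\lim_{m\to\infty}\,\sup_{x\in\cX}\bigl|L_{c,m}^{\lambda_m}(x)-L_c(x)\bigr|=0\quad\text{almost surely.}
\]
\end{proposition}

\begin{proof}
The trace of $W_c$ is $\int K(y,y)\,d\mu_\infty(y)\le\kappa^2$, so $V=P\cH$ has an orthonormal basis of eigenvectors of $W_c$. If $\phi$ is one of them, with eigenvalue $\sigma>0$, then $\phi(x)=\scal{\phi}{PK_x}=\sigma\scal{\phi}{w_x}$. Thus $\sigma=\int\phi^2d\mu_\infty\le\sigma^2M^2$, that is, $1\le\sigma M^2$. Summing over the basis gives $\dim V\le\kappa^2M^2$.

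Almost surely, every member of a countable orthonormal basis of $\ker W_c$ vanishes at every $x_i$. Then all $K_{x_i}$ lie in $V$, and $W_{c,m}=PW_{c,m}P$. Let $A_m$ and $A$ be the restrictions of $W_{c,m}$ and $W_c$ to $V$. The supremum in the statement is at most $\tfrac12\kappa^2\nor{(A_m+\lambda_mI)^{-2}A_m-A^{-1}}$. By the strong law of large numbers, applied to each matrix entry, $A_m\to A$ almost surely. Since $A$ is invertible, the bound tends to zero.
\end{proof}

\section{Conclusion}
We have derived the consistency theorem of~\cite{BH} from two differences of squares and Hoeffding's inequality. The dependence of the sample error on the regularization parameter improves from $\lambda^{-4}$ to $\lambda^{-2}$, and to $\lambda^{-1}$ at points where $w_x$ exists. The last of these matches the condition on $\lambda_m$ in the original statement. As in~\cite{BH}, the limit $L_c$ is the energy defined in the RKHS, and we make no claim about its distance from the true controllability energy of the underlying nonlinear system.

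\end{document}
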